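\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\R{{\mathbb{R}}}
\def\A{{\mathbf{A}}}
\def\B{{\mathbf{B}}}
\def\D{{\mathbf{D}}}
\def\E{{\mathbf{E}}}
\def\I{{\mathbf{I}}}
\def\M{{\mathbf{M}}}
\def\bS{{\mathbf{S}}}
\def\T{{\mathbf{T}}}
\def\U{{\mathbf{U}}}
\def\V{{\mathbf{V}}}
\def\W{{\mathbf{W}}}
\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\def\Z{{\mathbf{Z}}}
\def\K{{\mathcal{K}_r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of recovery for compressed nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaudhry and Rebrova proved that a matrix with an exact nonnegative factorization is recovered by every minimizer of a regularized objective built from its row and column sketches. We prove this theorem in a few lines by comparing two kernels, with no matrix decomposition or inversion. The argument also shows that one of the two regularizers is redundant. We then give self-contained proofs of their two one-sided error bounds, with the stated constants, and of their monotonicity theorem for multiplicative updates. For nonorthogonal sketches, an exact change of variables replaces the original perturbation argument and avoids a gap in it.
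\end{abstract}

\maketitle

\section{Introduction}

Nonnegative matrix factorization (NMF) describes a dataset through a few additive components, which are often easier to interpret than singular vectors \cite{LS99}. Given $\X\in\R_+^{m\times n}$ and a target rank $r$, the task is to solve
\begin{equation}\label{eq:nmf}
\min_{\Y\in\K}\|\X-\Y\|_F^2,\qquad
\K:=\{\U\V^T:\ \U\in\R_+^{m\times r},\ \V\in\R_+^{n\times r}\}.
\end{equation}
If $\X$ does not fit in memory, one would like to keep only thin products such as $\A_1\X$ and $\X\A_2$, called \emph{sketches}, and to learn the factors from those.

Chaudhry and Rebrova \cite{CR} introduced three objectives that see the data only through sketches:
\begin{align}
&\|\A_1(\X-\Y)\|_F^2+\|(\X-\Y)\A_2\|_F^2
+\lambda_1\|P^\perp_{\X\A_2}\Y\|_F^2
+\lambda_2\|\Y P^\perp_{\X^T\A_1^T}\|_F^2, \tag{I}\\
&\|\A(\X-\Y)\|_F^2+\lambda\|P^\perp_{\A^T}\Y\|_F^2, \tag{II}\\
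&\|\A(\X-\Y)\|_F^2+\lambda\|\Y\|_F^2. \tag{III}
\end{align}
Their leading result \cite[Theorem~1]{CR}, which we take as the main theorem, says that minimizing (I) over $\K$ recovers any $\X\in\K$ whose rank survives the sketching. Its companions \cite[Theorems~2 and~4]{CR} compare the minimizers of (II) and (III) with those of \eqref{eq:nmf}.

\subsection{Contributions and outline}

\emph{In Section~\ref{sec:lit}}, we describe the earlier arguments closest to ours.

\emph{In Section~\ref{sec:two}}, we prove the main theorem. Like \cite{CR}, we begin by noting that the optimal value of (I) is zero. The original proof then takes a singular value decomposition of $\X$, uses both regularizers to express the minimizer through a core matrix, shows that two Gram matrices are invertible, and solves for the core. We replace these four steps by one observation: \emph{$\A_1\X$ and $\X$ have the same kernel.}

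\emph{In Sections~\ref{sec:orth} and~\ref{sec:nonorth}}, we treat the one-sided problems. The original estimate for (II) is already elementary, and we only condense it. For (III) we take a different route, which works with $\A$ itself and never orthogonalizes it.

\emph{In Section~\ref{sec:mu}}, we derive the monotonicity of the sketched multiplicative updates \cite[Theorem~5]{CR} from a formula for the decrease of the objective. \emph{In Section~\ref{sec:end}}, we conclude. No proof below relies on a result from \cite{CR} or from the other references.

\section{Related work on recovery from sketches}\label{sec:lit}

Recovering an unconstrained low-rank matrix from its row and column sketches is a well-studied problem. The proof in \cite{CR} draws on the sensing argument of Fazel, Cand\`es, Recht and Parrilo \cite{FCRP}. The condition $\rank(\A_1\X\A_2)=\rank\X$ is also the familiar exactness criterion for CUR and generalized Nystr\"om decompositions; see \cite{HH,Kar}. That a rank-preserving factor can be canceled is standard linear algebra. \emph{Our point is that this fact settles the main theorem without any reconstruction formula.}

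The closest statement is due to Wagner and Zuk \cite[Lemma~1]{WZ}. They show that a matrix of rank $r$ whose two sketches have rank $r$ is determined by them among all matrices of rank at most $r$. Their noiseless algorithm takes the column space from one sketch and the coefficients from the other, and the sketches play the same roles in our proof. Their lemma covers the case $\rank\X=r$ of the main theorem. However, nonnegative rank can exceed rank, and when $\rank\X<r$, matching both sketches need not identify $\X$ in $\K$ (Remark~\ref{rem:reg}).

In Lemma~\ref{lem:change}, we control a nearest point of a nonconvex set by the triangle inequality. This is a common device, used for sketching by Tropp, Yurtsever, Udell and Cevher \cite[Section~6]{TYUC}. Completing a square is also a step in the treatment of (III) in \cite{CR}, where it comes after orthogonalization. The symmetrization in Section~\ref{sec:mu} is due to Lee and Seung \cite{LS01}.

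\subsection{Notation}

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the spectral norm. The orthogonal projection onto the column space of $\M$ is $P_\M$, and $P_\M^\perp=\I-P_\M$. Inequalities between matrices, fractions of matrices and the product $\circ$ are entrywise. Every objective depends on the factors only through $\U\V^T$, so minimizing over $\U,\V\ge0$ is the same as minimizing over $\K$. The error bounds in \cite{CR} are those below divided by $\|\X\|_F^2$.

\section{Compressed problems and their minimizers}

\subsection{Two-sided compression}\label{sec:two}

The following is \cite[Theorem~1]{CR}, with the hypothesis $\lambda_2>0$ relaxed.

\begin{theorem}[Exact recovery]\label{thm:two}
Let $\X\in\K$, and let $\A_1\in\R^{k_1\times m}$ and $\A_2\in\R^{n\times k_2}$ satisfy $\rank(\A_1\X\A_2)=\rank\X$. If $\lambda_1>0$ and $\lambda_2\ge0$, then every minimizer $\tilde\X=\tilde\U\tilde\V^T$ of {\rm(I)} over $\K$ equals $\X$.
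\end{theorem}

\begin{proof}
Multiplication cannot raise rank, so $\X\A_2$ and $\A_1\X$ both have the rank of $\X$. Hence $\X\A_2$ has the same column space as $\X$, while $\A_1\X$ has the same row space, and thus the same kernel, as $\X$. In particular, (I) vanishes at the feasible point $\X$, so each of its terms vanishes at $\tilde\X$.

The third term puts the columns of $\tilde\X$ in the column space of $\X$, so $\tilde\X=\X\W$ for some $\W$. The first term then gives $\A_1\X(\I-\W)=\mathbf 0$. As the kernels agree, $\X(\I-\W)=\mathbf 0$, that is, $\tilde\X=\X$.
\end{proof}

\begin{remark}[Role of the regularizers]\label{rem:reg}
By transposition, the theorem also holds for $\lambda_1=0<\lambda_2$. It fails for $\lambda_1=\lambda_2=0$: with $r=2$, $\X=\operatorname{diag}(1,0)$ and $\A_1=\A_2^T=(1,0)$, the identity matrix is a second minimizer. The proof is unaffected by further nonnegative penalties that vanish at $\X$, so it also covers the shifted objective of \cite[Corollary~2]{CR}.
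\end{remark}

\subsection{One-sided compression: orthonormal rows}\label{sec:orth}

In this subsection and the next, $\X\in\R^{m\times n}$ is arbitrary, $\A\in\R^{k\times m}$ and $\lambda>0$. We fix any $\X_0\in\K$, for instance a solution of \eqref{eq:nmf}, and put
\[
\E_0=\X-\X_0,\qquad e=\|\E_0\|_F,\qquad \rho=\|P^\perp_{\A^T}\X\|_F.
\]
The next statement is \cite[Theorem~2]{CR}. Its proof arranges the estimates of that paper in a single chain.

\begin{theorem}[Orthonormal rows]\label{thm:orth}
If $\A\A^T=\I$ and $\tilde\X$ minimizes {\rm(II)} over $\K$, then
\[
\|\X-\tilde\X\|_F^2\le\max(2/\lambda,\,6,\,2\lambda+2)\,(e^2+\rho^2).
\]
\end{theorem}

\begin{proof}
Let $F$ denote the objective (II). Put $t=\max(1,2/\lambda)$, $a=\|\A\E_0\|_F$ and $b=\|P^\perp_{\A^T}\E_0\|_F$, so that $a^2+b^2=e^2$. By Pythagoras, optimality and $(x+y)^2\le2x^2+2y^2$,
\begin{align*}
\|\X-\tilde\X\|_F^2
&\le\|\A(\X-\tilde\X)\|_F^2+2\|P^\perp_{\A^T}\tilde\X\|_F^2+2\rho^2
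\le tF(\tilde\X)+2\rho^2\\
&\le tF(\X_0)+2\rho^2
\le ta^2+2t\lambda b^2+(2t\lambda+2)\rho^2.
\end{align*}
The largest of the last three coefficients is the stated constant.
\end{proof}

\subsection{One-sided compression: nonorthogonal rows}\label{sec:nonorth}

Objective (III) becomes transparent when written in terms of the error we wish to bound. Set
\[
w=1/\lambda,\qquad \D=(\I-\A^T\A)\X,\qquad
\Phi(\E)=w\|\A\E\|_F^2+\|\E\|_F^2-2\langle\D,\E\rangle.
\]

\begin{lemma}\label{lem:change}
Let $\A$ be any matrix and let $\tilde\X$ minimize {\rm(III)} over $\K$. Then $\Z=(1+\lambda)\tilde\X$ minimizes $\Phi(\X-\,\cdot\,)$ over $\K$, and
\begin{equation}\label{eq:any}
\|\X-\Z\|_F\le\sqrt{1+w\|\A\|^2}\;e+2\|\D\|_F.
\end{equation}
\end{lemma}

\begin{proof}
In the variable $\E=\X-(1+\lambda)\Y$, the objective (III) multiplied by $w(1+\lambda)^2$ is
\[
w\|\A(\E+\lambda\X)\|_F^2+\|\X-\E\|_F^2=\Phi(\E)+\text{const}.
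\]
Since $\K$ is invariant under positive scaling, the first claim follows. Now take $\E=\X-\Z$. Adding $\|\D\|_F^2$ to both sides of $\Phi(\E)\le\Phi(\E_0)$ and dropping $w\|\A\E\|_F^2$, we get
\[
\|\E-\D\|_F\le\big(w\|\A\E_0\|_F^2+\|\E_0-\D\|_F^2\big)^{1/2}
\le\sqrt{1+w\|\A\|^2}\;e+\|\D\|_F.
\]
The triangle inequality gives \eqref{eq:any}.
\end{proof}

Suppose that every nonzero singular value $s$ of $\A$ lies in $[1-\eps,1+\eps]$, where $\eps\le1/2$, and put $\eta=\eps\|\X\|_F$. Then $|1-s^2|\le\eps(2+\eps)$, and so
\begin{equation}\label{eq:D}
\|\D\|_F^2\le\rho^2+(2+\eps)^2\eta^2.
\end{equation}
By Cauchy--Schwarz, \eqref{eq:any} and \eqref{eq:D} already prove the next theorem with the constant $26+9/(4\lambda)$. The remaining work serves only to reach the constant stated in \cite[Theorem~4]{CR}.

\begin{theorem}[Nearly orthonormal rows]\label{thm:nonorth}
Let the nonzero singular values of $\A$ lie in $[1-\eps,1+\eps]$, where $0\le\eps\le1/2$. If $\tilde\X$ minimizes {\rm(III)} over $\K$, then
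\[
\|\X-(1+\lambda)\tilde\X\|_F^2\le c\,\big(e^2+\rho^2+\eps^2\|\X\|_F^2\big),
\qquad c=\max\Big(4+\frac5{4\lambda},\,6,\,48\lambda\Big).
\]
\end{theorem}

\begin{proof}
Let $\Z=(1+\lambda)\tilde\X$ and $\E=\X-\Z$.

\smallskip
\noindent\textbf{Step 1: Compare $\Z$ with its own multiples.}
By Lemma~\ref{lem:change}, the function $t\mapsto\Phi(\X-t\Z)$ on $t>0$ is minimal at $t=1$. Thus $w\langle\A\E,\A\Z\rangle+\langle\E-\D,\Z\rangle=0$. Substituting $\Z=\X-\E$ and using $\X-\D=\A^T\A\X$, we obtain
\[
\Phi(\E)=(1+w)\langle\A\E,\A\X\rangle-\langle\D,\X\rangle.
\]
Add $\eps$ times this identity to $1-\eps$ times the inequality $\Phi(\E)\le\Phi(\E_0)$. The result is
\begin{equation}\label{eq:mix}
\|\E\|_F^2\le(1-\eps)\Phi(\E_0)+R,
\end{equation}
where
\[
R=-w\|\A\E\|_F^2+2\langle\D,\E\rangle+\eps(1+w)\langle\A\E,\A\X\rangle-\eps\langle\D,\X\rangle.
\]

\smallskip
\noindent\textbf{Step 2: Bound the two terms.}
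We have $(1-\eps)(1+\eps)^2\le32/27$ and $(1-\eps)(2+\eps)\le2$. Hence, by \eqref{eq:D},
\[
(1-\eps)\Phi(\E_0)\le\big(\tfrac{32}{27}w+1\big)e^2+2e\sqrt{\rho^2+4\eta^2}
\le\big(\tfrac{32}{27}w+3\big)e^2+\tfrac12\rho^2+2\eta^2.
\]
To bound $R$, express all columns in an orthonormal eigenbasis of $\A^T\A$. Corresponding entries $x$ of $\X$ and $y$ of $\E$, in a row with eigenvalue $s^2$, contribute
\[
-ws^2y^2+\big[2(1-s^2)+\eps(1+w)s^2\big]xy-\eps(1-s^2)x^2.
\]
For $s=0$ this is at most $2xy$, so these contributions total at most $2\rho\|\E\|_F$. For $s>0$, the maximum over $y$ is
\[
\Big[\lambda\Big(\frac1s-s+\frac{\eps s}2\Big)^2+\frac{\eps^2s^2(w+2)}4\Big]x^2.
\]
Here $s\in[\frac12,\frac32]$, so $|\frac1s-s+\frac{\eps s}2|\le\eps(1+\frac1s+\frac s2)\le\frac{13}4\eps$. As $(13/4)^2<11$, it follows that
\[
R\le2\rho\|\E\|_F+\big(11\lambda+\tfrac9{16}(w+2)\big)\eta^2.
\]

\smallskip
\noindent\textbf{Step 3: Collect the constants.}
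Insert these bounds and $2\rho\|\E\|_F\le\frac5{4c}\|\E\|_F^2+\frac{4c}5\rho^2$ into \eqref{eq:mix}:
\[
\frac{c-5/4}{c}\,\|\E\|_F^2\le
\big(\tfrac{32}{27}w+3\big)e^2+\big(\tfrac45c+\tfrac12\big)\rho^2
+\big(11\lambda+\tfrac9{16}w+\tfrac{25}8\big)\eta^2.
\]
The definition of $c$ gives $w\le\frac45(c-4)$ and $\lambda\le c/48$. Multiplying these yields $c(c-4)\ge60$, so $c\ge10$. The three coefficients on the right are at most
\[
\tfrac{128}{135}c-\tfrac{107}{135},\qquad
\tfrac45c+\tfrac12,\qquad
\tfrac{163}{240}c+\tfrac{53}{40},
\]
and for $c\ge10$ each of these is at most $c-5/4$. Therefore $\|\E\|_F^2\le c(e^2+\rho^2+\eta^2)$.
\end{proof}

\begin{remark}[Comparison with the original argument]
The proof in \cite{CR} replaces $\A$ by a matrix with orthonormal rows and divides by $(1-\eps)^2$. This creates an error term with coefficient $(1+\eps)^2/(1-\eps)^2-1=4\eps/(1-\eps)^2$, which is recorded there as $3\eps^2$. That proof also ends with the scaling factor $1+\lambda/(1-\eps)^2$ in place of $1+\lambda$. The argument above shows that the theorem is nevertheless true as stated.
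\end{remark}

\section{Multiplicative updates for compressed problems}\label{sec:mu}

The multiplicative solvers of \cite{CR} rest on one monotonicity theorem, \cite[Theorem~5]{CR}. Its proof there uses Kronecker products and an auxiliary majorizing function. Both can be omitted if the symmetrization of \cite{LS01} is applied directly to the change in the objective.

\begin{theorem}\label{thm:mu}
For finitely many matrices of compatible sizes, consider
\[
f(\U,\V)=\frac12\sum_i\|\A_i(\X_i-\U\V^T)\|_F^2+\frac12\sum_j\|(\X_j'-\U\V^T)\B_j\|_F^2.
\]
Suppose that $\U$, $\V$ and the three matrices
\[
\bS=\sum_i\A_i^T\A_i,\qquad \T=\sum_j\B_j\B_j^T,\qquad
\M=\sum_i\A_i^T\A_i\X_i+\sum_j\X_j'\B_j\B_j^T
\]
are entrywise nonnegative. Then each of the updates
\[
\U\leftarrow\U\circ\frac{\M\V}{\bS\U\V^T\V+\U\V^T\T\V},\qquad
\V\leftarrow\V\circ\frac{\M^T\U}{\T\V\U^T\U+\V\U^T\bS\U}
\]
preserves nonnegativity and does not increase $f$. An entry with zero denominator is left unchanged.
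\end{theorem}

\begin{proof}
Nonnegativity is clear, and by transposition it suffices to treat $\U$. The linear map $L(\U)=\bS\U\V^T\V+\U\V^T\T\V$ is self-adjoint and preserves nonnegativity. So, if $p,q$ index the entries $u_p$ of $\U$, its coefficients satisfy $L_{pq}=L_{qp}\ge0$. For fixed $\V$,
\[
f=\tfrac12\langle\U,L(\U)\rangle-\langle\M\V,\U\rangle+\text{const}.
\]
Write the update as $u_p\leftarrow(1+\theta_p)u_p$. Whenever $\theta_p\neq0$, the $p$th entry of the gradient $L(\U)-\M\V$ is $-\theta_p\sum_qL_{pq}u_q$. Hence $f$ changes by exactly
\[
\sum_{p,q}L_{pq}u_pu_q\big(-\theta_p^2+\tfrac12\theta_p\theta_q\big)
=-\frac12\sum_{p,q}L_{pq}u_pu_q\big(\theta_p^2-\theta_p\theta_q+\theta_q^2\big)\le0.\qedhere
\]
\end{proof}

\section{Conclusion and future directions}\label{sec:end}

Exact recovery from two-sided sketches has a simple cause: one regularizer confines the minimizer to the column space of the data, and the other sketch is injective on that space. The one-sided bounds need nothing from $\K$ beyond invariance under positive scaling, and Theorem~\ref{thm:orth} does not need even that. The same proofs therefore apply to other constraint sets, such as products of sparse nonnegative factors.

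We have matched the constants of \cite{CR} without optimizing them, and it would be interesting to find the sharp ones. As in that paper, the recovery guarantees concern global minimizers. Whether the multiplicative updates reach such a point is a separate question that we do not address.

\end{document}
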